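# Sparse Expanders Delay the Linear Speedup of ProxSkip, Even on Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Alghunaim, Yuan, Condat and Cao proved that decentralized ProxSkip with communication probability $p$ reaches linear speedup on convex problems after $O(n^3/p^2)$ iterations, where $n$ is the number of nodes. The delay comes from a noise term that does not decrease with $n$. For local SGD such terms are explained by non-quadratic objectives, so one might expect this term to be divided by $n$ on least squares. We show that this is true on the complete graph and false on every bounded-degree expander. For a fixed small spectral gap and $p\le1/2$, the worst-case transient time on least squares is $n^{2-\Theta(1/\sqrt\chi)}/p^2$, where $\chi$ is the laziness parameter of the method. A complete graph with the same gap needs only $O(n/p^2)$ iterations. The control variates amplify the noise of a single node, and the random communication times turn the amplified signal into noise that iterate averaging cannot remove.

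## I. Introduction

We study $n$ nodes that cooperate over a network to solve
$$
\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\tfrac12x^{\sf T}A_ix-b_i^{\sf T}x,\quad 0\preceq A_i\preceq LI. \tag{1}
$$
Node $i$ observes noisy gradients of $f_i$. A method has *linear speedup* if its error after $T$ iterations is of order $1/\sqrt{nT}$. The number of iterations needed before this happens is its *transient time*.

Local updates save communication, but they cause drift when the $f_i$ differ [3]. Control variates correct this drift, either with periodic communication, as in Scaffold [4] and LED [5], or with random communication, as in ProxSkip [2]. Guo et al. [1] established linear speedup for decentralized ProxSkip. Their bound has one noise term that is divided by $n$ and a second, of higher order in the stepsize, that is not.

Two lines of work suggest how the second term might be improved. The first attributes such terms to nonlinearity. The stochastic lower bounds for local SGD use piecewise quadratic functions [8], [9]. The residual bias of Scaffold is also a non-quadratic effect [10], and server-based control variates keep linear speedup on linear problems [11]. The second line replaces the spectral gap by finer spectral information. This has been done for decentralized SGD [12]–[14] and, with a matching lower bound on a family of networks, for gradient tracking [15]. We therefore ask:

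*(1) On least squares, can the second noise term of ProxSkip be divided by $n$?*

*(2) Is a good spectrum enough to guarantee a short transient time?*

Both answers are negative. Our contributions are as follows (see Table I).

- We prove a lower bound for every constant stepsize and every bounded-degree expander. Its transient time exceeds that of the complete graph by a power of $n$. For an explicit graph of maximum degree four, $\chi=4$ and $p\le1/2$, it is $\Omega(n^{11/6}/p^2)$.
- We improve the bound of [1] on least squares for every network. The upper and lower bounds have the same dependence on the stepsize, $p$, $T$ and the problem parameters. For a fixed small gap, they determine the worst-case exponent of $n$ in the second noise term up to a constant factor.
- We give an instance on which ProxSkip loses linear speedup permanently at a fixed stepsize, even with iterate averaging. On the same instance, removing either the control variates or the random skipping restores it.

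**Table I.** Transient time on (1) for fixed spectral gap $\rho$, laziness $\chi$ and degree bound $\Delta$. Here $\gamma=\frac{\rho}{500\sqrt\chi}$, $\gamma_\Delta=\frac{\rho}{500\ln^2\Delta}$ and $\gamma_\star=\frac1{3\sqrt\chi}$.

| Reference | Network | $p\le1/2$ | $p=1$ |
|---|---|---|---|
| [1] | any | $O(n^3/p^2)$ | $O(n^3)$ |
| this work | any | $O(n^{2-\gamma}/p^2)$ | $O(n^{(5-2\gamma)/3})$ |
| this work | complete | $O(n/p^2)$ | $O(n)$ |
| this work | every graph of degree $\le\Delta$ | $\Omega(n^{1+\gamma_\Delta}/p^2)$ | $\Omega(n^{1+2\gamma_\Delta/3})$ |
| this work | explicit, degree $\le4$ | $\Omega(n^{2-\gamma_\star}/p^2)$ | $\Omega(n^{(5-2\gamma_\star)/3})$ |

The amplification behind the lower bounds is a relative of string instability in vehicle formations [16], [17]. Our average recursion uses the standard device of a martingale corrector, and our Euclidean estimates use a contraction lemma from [1]. To our knowledge, the loss of speedup on quadratics and the noise created by the communication times have not been identified before.

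## II. Setup

Capital letters such as $X^t\in\mathbb R^{n\times d}$ stack the local vectors as rows. We write $\bar x^t$ for the average row and $\Pi=I-\frac1n\mathbf{11}^{\sf T}$.

### A. Network Graph

**Assumption 1.** The matrix $W$ is symmetric and doubly stochastic, and its off-diagonal entries vanish outside the edges of the network. Its second eigenvalue is at most $1-\rho$, where $\rho\in(0,1]$.

As in [1], fix $\chi\ge4$ and set
$$
w=\frac1{2\chi},\qquad \mathcal L=w(I-W),\qquad W_a=I-\mathcal L,\qquad m=w\rho .
$$
We consider three families of networks.

- **(K)** The lazy complete graph, $W=(1-\rho)I+\frac\rho n\mathbf{11}^{\sf T}$.
- **(S)** Any $W$ satisfying Assumption 1 on a graph of maximum degree at most $\Delta$, where $\Delta\ge3$.
- **(T)** Take a tree of depth $h\ge2$ whose root has three children and whose other inner nodes have two. Place on its $3\cdot2^{h-1}$ leaves a cubic graph with second adjacency eigenvalue at most $2\sqrt2$. Let $W=I-\frac15L_G$, where $L_G$ is the Laplacian of the resulting graph on $n=3\cdot2^h-2$ nodes.

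The leaf graphs in (T) exist: Marcus, Spielman and Srivastava [18] obtain cubic bipartite Ramanujan graphs on $6\cdot2^j$ vertices, for all $j\ge0$, by repeated 2-lifts of $K_{3,3}$. Attaching an expander to the leaves of a tree is a familiar construction in the study of mixing times [19]. We check in Section VI that (T) satisfies Assumption 1 with $\rho=1/66$.

### B. Algorithm Description

Let $\theta_t$ be i.i.d. Bernoulli($p$) coins shared by all nodes, and let $G^t$ stack the stochastic gradients. Starting from $x_i^0=x^0$ and $Y^0=0$, ProxSkip with stepsize $\alpha$ performs
$$
Z^t=X^t-\alpha G^t-Y^t,\qquad X^{t+1}=(I-\theta_t\mathcal L)Z^t,\qquad Y^{t+1}=Y^t+p(Z^t-X^{t+1}). \tag{2}
$$
For $p=1$ this is Exact Diffusion/NIDS [6], [7] with matrix $W_a$. Holding $Y^t$ at zero gives local DSGD [3] with random communication times.

### C. Assumptions

Let $\mathcal F^t$ be the history before the samples of iteration $t$, and let $\mathcal G^t$ also contain these samples. The coins $\theta_t,\theta_{t+1},\dots$ are independent of $\mathcal G^t$.

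**Assumption 2.** Problem (1) has a solution $x^\star$ with $\|x^0-x^\star\|\le R$ and $\frac1n\sum_i\|\nabla f_i(x^\star)\|^2\le L^2R^2$.

**Assumption 3.** Given $\mathcal F^t$, the gradient noises $s_1^t,\dots,s_n^t$ are independent and centered, and $\frac1n\sum_i\mathbb E[\|s_i^t\|^2\mid\mathcal F^t]\le\sigma^2$.

We use the convex error criterion of [1],
$$
\mathcal E_T=\frac1T\sum_{t=0}^{T-1}\mathbb E[f(\bar x^t)-f^\star].
$$
Let $\mathcal E_T^\star(\alpha)$ be its supremum over all instances of (1), in any dimension, that satisfy Assumptions 2 and 3. Put
$$\varepsilon=\min\{1,\alpha L/p\}.$$
The symbols $c,C,n_0,\delta_0$ denote positive constants that depend only on $\rho,\chi,\Delta$. The values of $c$ and $C$ may change between lines.

## III. Main Convergence Results

### A. Preliminary

Under our assumptions, the convex part of [1, Theorem 1] reads as follows.

**Lemma 1** ([1]). *If $\alpha L\le p\rho/(320\chi)$, then*
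$$
\mathcal E_T^\star(\alpha)=O\Big(\frac{R^2}{\alpha T}+\frac{\alpha\sigma^2}{n}+\alpha\sigma^2\frac{\varepsilon}{m}\Big). \tag{3}
$$

The last term produces the transient time $O(n^3/p^2)$.

### B. Main Theorems—Upper and Lower Bounds for ProxSkip

**Theorem 1.** *Let $\alpha L\le p\rho/(320\chi)$. With an absolute implied constant,*
$$
\mathcal E_T^\star(\alpha)=O\bigg(\frac{R^2}{\alpha T}+\frac{\alpha\sigma^2}{n}+\frac{\alpha\sigma^2}{N}\Big[\frac{(1-p)\varepsilon^2}{m}+\frac{\varepsilon^3}{m^2}\Big]\bigg), \tag{4}
$$
*where $N=n^{\gamma}$ for every $W$ satisfying Assumption 1, and $N=n$ for (K).*

Since $\varepsilon\le m/160$ in this range, (4) improves the last term of (3) by at least a factor of order $\varepsilon/N$. The next theorem limits any further improvement.

**Theorem 2.** *Let $N=n^{1-\gamma_\Delta}$ for (S), and $N=n^{\gamma_\star}$ for (T). If $n\ge n_0$ and $pT\ge n$, then every $\alpha\ge1/(LT)$ satisfies*
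$$
\mathcal E_T^\star(\alpha)\ge c\,\bigg(\frac{R^2}{\alpha T}+\frac{\alpha\sigma^2}{n}+\frac{\alpha\sigma^2}{N}\big[(1-p)\varepsilon^2+\varepsilon^3\big]\bigg). \tag{5}
$$
*For $\alpha<1/(LT)$, we have $\mathcal E^\star_T(\alpha)\ge LR^2/16$. For (S), these bounds hold even if every node has noise variance exactly $\sigma^2$.*

To state the tuned rates, normalize $L=R=\sigma=1$ and fix a sufficiently large constant $C_0$. The transient time is the least $T_0$ such that $\inf_\alpha\mathcal E_T^\star(\alpha)\le C_0/\sqrt{nT}$ for all $T\ge T_0$.

**Corollary 1.** *For $T\ge n/p^2$, define*
$$
\mathcal R_T(N)=\frac1{\sqrt{nT}}+\Big(\frac{1-p}{p^2NT^3}\Big)^{1/4}+\Big(\frac1{p^3NT^4}\Big)^{1/5},\qquad
\mathcal T(N)=\frac1{p^2}\Big[\frac{(1-p)n^2}{N}+\frac{n^{5/3}}{N^{2/3}}\Big].
$$
*With $N$ as in Theorem 1, $\inf_\alpha\mathcal E_T^\star\le C\mathcal R_T(N)$ and $T_0\le C\mathcal T(N)$. With $N$ as in Theorem 2 and $n\ge n_0$, $\inf_\alpha\mathcal E_T^\star\ge c\mathcal R_T(N)$ and $T_0\ge c\mathcal T(N)$.*

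**Extent of possible improvement.** Fix $\rho\le1/66$. The largest $N$ for which (4) holds on all networks is $n^{\Theta(1/\sqrt\chi)}$. Thus the worst-case transient time is $n^{2-\Theta(1/\sqrt\chi)}/p^2$ for $p\le1/2$, and $n^{5/3-\Theta(1/\sqrt\chi)}$ for $p=1$. For $\chi=4$, no valid bound can divide the second noise term by more than order $n^{1/6}$.

**A better spectrum can be worse.** Every $W$ in Assumption 1 satisfies $I-W\succeq\rho\Pi$, with equality for (K). Each eigenvalue of a sparse expander is therefore at least as far from one as the corresponding eigenvalue of (K). Its transient time is nevertheless polynomially longer. No quantity that improves with the Laplacian eigenvalues can describe the transient time sharply.

**Skipping versus minibatching.** Take (T) with $\chi=4$ and $p=1/k$ for an integer $k\ge2$. ProxSkip needs $\Omega(kn^{11/6})$ expected communication rounds to complete its transient. Exact Diffusion with minibatches of size $k$ uses as many gradients per round and has noise variance $1/k$. By (4), it reaches the same rate after $O(kn^{5/3})$ rounds.

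## IV. Hard Instances

### A. A Scalar Least-Squares Problem

Fix a curvature $a\le L$, a node $o$, and a set $\mathcal B$ of nodes that does not contain $o$. The instance $\mathcal I(a)$ has $d=1$, $x^0=0$, and
$$
f_i(x)=\tfrac12a_ix^2,\qquad a_i=a\ \ (i\in\mathcal B),\qquad a_i=a/2\ \ (i\notin\mathcal B).
$$
The noise at $o$ is i.i.d. $\mathcal N(0,n\sigma^2)$. The other nodes have exact gradients, so Assumption 3 holds.

For (T), $o$ is the root and $\mathcal B$ is the set of leaves. For (S), $o$ is arbitrary and $\mathcal B$ consists of the nodes at distance at least $\lfloor\log_\Delta(n/2)\rfloor$ from $o$.

Informally, on an eigenvector of $\mathcal L$ with eigenvalue $r$, the disagreement oscillates at frequency about $p\sqrt r$ and is damped at the much smaller rate $pr$. A disturbance at $o$ therefore travels as a wave. It loses Euclidean norm slowly while covering exponentially many nodes, so its $\ell^1$ norm grows. When it reaches $\mathcal B$, the difference in curvature feeds it into the averaged gradient. For $p=1$, this contribution telescopes in time. For $p<1$, the coins leave a martingale remainder.

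### B. Iterate Averaging

Let $\hat x^T=\frac1T\sum_{t<T}\bar x^t$ be the Polyak–Ruppert average [20].

**Theorem 3.** *Take (S) or (T), with $N$ as in Theorem 2 and $n\ge n_0$. On $\mathcal I(L)$, for every fixed stepsize with $\alpha L\le\delta_0p$, ProxSkip satisfies*
$$
\liminf_{T\to\infty}\,T\,\mathbb E[f(\hat x^T)-f^\star]\ge\frac{\sigma^2}{2L}\Big[\frac1n+\frac{c(1-p)\varepsilon^2}{N}\Big]. \tag{6}
$$
*For $p=1$, the limit exists and is at most $\sigma^2/(Ln)$. For local DSGD with any $p$, the same quantity is at most $2\sigma^2/(Ln)$ for every $T$.*

All nodes share a minimizer in this instance, so there is no drift to correct. The loss in (6) comes entirely from combining control variates with random skipping.

## V. Conclusion

On least squares, the second noise term of [1] can be reduced by one power of the stepsize, or by two when $p=1$. It cannot be divided by $n$ on any bounded-degree expander.

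The results have several limits. They concern recursion (2) with constant parameters. They are asymptotic in $n$, and the constants in the exponents do not match. The bound for (T) places all the noise at one node, while equal variances give the weaker exponent of (S). We make no claim about the tightness of (3) for non-quadratic functions.

# Appendix

## VI. Preliminaries

### A. Basic Facts

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|X\|_1=\sum_i\|x_i\|$, and $\|\cdot\|_{L^2}$ for the root mean square. Since $W$ is doubly stochastic, the operator norms of $\mathcal L$, $\Pi$, $W_a$ and $W_a^{-1}$ for $\|\cdot\|_1$ are at most $2w$, $2$, $1$ and $4/3$, respectively. The nonzero eigenvalues of $\mathcal L$ lie in $[m,1/4]$. Put $g=pm/10$, so that the stepsize condition of Theorem 1 is $\alpha L\le g/16$.

Translate $x^\star$ to $0$ and add $\alpha\nabla f_i(x^\star)$ to $y_i^t$. Let $A$ act on row $i$ by $A_i$, and let $S^t$ stack the noises. Then $\mathbf 1^{\sf T}Y^t=0$, and (2) becomes
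$$
Z^t=(I-\alpha A)X^t-Y^t-\alpha S^t,\quad X^{t+1}=(I-\theta_t\mathcal L)Z^t,\quad Y^{t+1}=Y^t+p\theta_t\mathcal LZ^t. \tag{7}
$$
Define
$$
\bar A=\frac1n\sum_iA_i,\quad \mathcal AX=\frac1n\sum_iA_ix_i,\quad \tilde X=\Pi X,\quad \tilde Z=\Pi Z,\quad V=p^{-2}\mathcal L^\dagger Y .
$$
Then $f(x)-f^\star=\frac12x^{\sf T}\bar Ax$, and
$$
\bar x^{t+1}=\bar x^t-\alpha\big(\bar A\bar x^t+\mathcal A\tilde X^t+\bar s^t\big),\qquad V^{t+1}=V^t+\frac{\theta_t}p\tilde Z^t. \tag{8}
$$

**Lemma 2** ([1, proof of Lemma 2]). *For $0<r\le1/4$, let*
$$
H_\theta(r)=\begin{bmatrix}1-\theta r&-(1-\theta r)\\ p\theta r&1-p\theta r\end{bmatrix},\qquad D(r)=\mathrm{diag}\big(1,(p^2r)^{-1}\big).
$$
*There is a symmetric matrix $K(r)$ with $K_{11}=1$ such that $\frac58D\preceq K\preceq\frac54D$ and $\mathbb E[H_\theta^{\sf T}KH_\theta]\preceq(1-pr/10)K$.*

Let $\xi=(\tilde X,Y)$. Applying $H_\theta(r)$ and $K(r)$ on each eigenspace of $\mathcal L$ defines an operator $H_\theta$ and a Hilbert norm $\|\xi\|_K$. Also put $\|\xi\|_1=\|\tilde X\|_1+p\sqrt m\|V\|_1$. Lemma 2 gives
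$$
\|(\tilde X,0)\|_K=\|\tilde X\|\le1.3\|\xi\|_K,\qquad \|\xi\|_1^2\le4n\|\xi\|_K^2,\qquad \mathbb E\|H_\theta\xi\|_K^2\le(1-g)\|\xi\|_K^2. \tag{9}
$$
The middle inequality uses $p^2m\|V\|^2\le p^{-2}\langle Y,\mathcal L^\dagger Y\rangle$.

Define $\Gamma_\theta\xi=H_\theta\big(\xi-\alpha(\Pi A\tilde X,0)\big)$. Then
$$
\xi^{t+1}=\Gamma_{\theta_t}\xi^t-\alpha H_{\theta_t}\big(\Pi A\mathbf 1(\bar x^t)^{\sf T}+\Pi S^t,\,0\big). \tag{10}
$$
If $\alpha L\le g/16$, then
$$
\big(\mathbb E\|\Gamma_\theta\xi\|_K^2\big)^{1/2}\le(1-g/2)(1+1.3\alpha L)\|\xi\|_K\le(1-g/4)\|\xi\|_K. \tag{11}
$$

### B. Spectral Gap of (T)

Let $v$ have zero mean on the leaves, and let $v_k$ be its restriction to level $k$. Let $E_k^2$ be the sum of squared differences of $v$ along the edges from level $k-1$ to level $k$. Every inner node has at least two children, so $\sqrt2\|v_{k-1}\|\le\|v_k\|+E_k$. Hence
$$
\sum_{k<h}\|v_k\|^2\le\tfrac6{11}\|v\|^2+6\sum_kE_k^2 .
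$$
The leaf graph has Laplacian gap at least $3-2\sqrt2>1/6$. Thus $\|v_h\|^2$ is at most six times the sum of squared differences along its edges. Adding the two bounds gives $v^{\sf T}L_Gv\ge\frac5{66}\|v\|^2\ge\frac5{66}\|\Pi v\|^2$. Every vector differs from such a $v$ by a constant, so we may take $\rho=1/66$.

## VII. Proof of Theorems 1–3 and Corollary 1

### A. Transformation of the Average Recursion

**Lemma 3.** *Define*
$$
U^t=V^t-Y^t/p-\tilde X^t,\quad u^t=\bar x^t+\alpha\mathcal AU^t,\quad D^t=\mathcal A\tilde Z^t,\quad \eta_t=1-\theta_t/p,\quad d^t=\eta_tD^t .
$$
*Then*
$$
u^{t+1}=u^t-\alpha\big(\bar A\bar x^t+\bar s^t+d^t\big). \tag{12}
$$
*Moreover, $\mathbb E[d^t\mid\mathcal G^t]=0$ and $\mathbb E\|d^t\|^2=\frac{1-p}p\mathbb E\|D^t\|^2$.*

*Proof.* By (7) and (8),
$$
U^{t+1}-U^t=\frac{\theta_t}p\tilde Z^t-\theta_t\mathcal L\tilde Z^t-(I-\theta_t\mathcal L)\tilde Z^t+\tilde X^t=\tilde X^t-\eta_t\tilde Z^t .
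$$
Apply $\alpha\mathcal A$ and add the first identity in (8). The remaining claims hold because $\eta_t$ is independent of $\mathcal G^t$, with mean zero and variance $(1-p)/p$. ∎

In particular, all the variables $\bar s^t$ and $d^t$ are mutually orthogonal.

### B. Convergence Analysis: Upper Bound

**Lemma 4.** *Under the conditions of Theorem 1, let $v$ be a unit vector and $\xi=\Gamma_{\theta_{t-1}}\cdots\Gamma_{\theta_1}H_{\theta_0}(\Pi e_jv^{\sf T},0)$. Then*
$$\mathbb E\|\xi\|_1^2\le16\,\frac nN\,e^{-gt/4}.$$

*Proof.* By (9) and (11), $\mathbb E\|\xi\|_1^2\le4ne^{-gt/2}$.

For a second bound, let $\Phi=\|\tilde X\|_1+p\sqrt w\|V\|_1\ge\|\xi\|_1$. Initially $\Phi\le2$. In one step of $\Gamma_\theta$ or $H_\theta$,
$$
\|\tilde Z\|_1\le(1+2\alpha L)\|\tilde X\|_1+2wp^2\|V\|_1,
$$
$$
\Phi^+\le(1+\theta\sqrt w)\|\tilde Z\|_1+p\sqrt w\|V\|_1\le(1+\theta\sqrt w)(1+2p\sqrt w)\Phi .
$$
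Since $\mathbb E(1+\theta\sqrt w)^2\le1+3p\sqrt w$, we get $\mathbb E\|\xi\|_1^2\le4e^{7p\sqrt w\,t}$. Take the geometric mean of the two bounds with weights $1-\gamma$ and $\gamma$. As $7p\sqrt w\,\gamma\le g/5$ and $\gamma\le10^{-3}$, this proves the claim for $N=n^\gamma$.

For (K), we have $\mathcal L=m\Pi$, so $H_\theta$ acts on each row $(\tilde x_i,y_i)$ by $H_\theta(m)$. Let $\Lambda=\sum_i\big(\mathbb E\|(\tilde x_i,y_i)\|_{K(m)}^2\big)^{1/2}$. Then
$$\sum_i\|(\Pi A\tilde X)_i\|_{L^2}\le2L\sum_i\|\tilde x_i\|_{L^2}\le2.6L\Lambda.$$
Hence $\Lambda^+\le(1-g/2)(1+2.6\alpha L)\Lambda\le(1-g/4)\Lambda$. Initially $\Lambda\le2$, and Minkowski's inequality gives $\mathbb E\|\xi\|_1^2\le4\Lambda^2$. ∎

*Proof of Theorem 1.* Define the Hilbert seminorm
$$
\|\xi\|_{\mathcal A}^2=L^{-2}\big(\|\mathcal A\tilde X\|^2+\|\mathcal AW_a^{-1}\tilde X\|^2+p^2m\|\mathcal AU\|^2\big).
$$
We have $\|\mathcal AX\|\le L\|X\|_1/n$ and $p\sqrt m\|U\|_1\le2\|\xi\|_1$. Therefore
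$$
\|\xi\|_{\mathcal A}^2\le\frac9{n^2}\|\xi\|_1^2\le\frac{36}n\|\xi\|_K^2. \tag{13}
$$
The matrix $\tilde Z^t$ equals either $\tilde X^{t+1}$ or $W_a^{-1}\tilde X^{t+1}$, so $\|D^t\|\le L\|\xi^{t+1}\|_{\mathcal A}$. Also $\|u^t-\bar x^t\|\le\varepsilon m^{-1/2}\|\xi^t\|_{\mathcal A}$.

Since $\alpha L\le1/2$, Young's inequality gives
$$
\|u-\alpha\bar A\bar x\|^2\le\|u\|^2-\alpha\bar x^{\sf T}\bar A\bar x+2\alpha L\|u-\bar x\|^2 .
$$
Put $P=2T\mathcal E_T$ and $Q=\sum_{t=0}^T\mathbb E\|\xi^t\|^2_{\mathcal A}$. Squaring (12), taking expectations and summing yields
$$
P\le\frac{\|u^0\|^2}\alpha+\frac{T\alpha\sigma^2}n+L\Big[(1-p)\varepsilon+\frac{2\varepsilon^2}m\Big]Q. \tag{14}
$$
The bracket is at most $2\varepsilon$, and $\varepsilon\le m/160\le1/1280$.

By linearity of (10), $\xi^t$ is the sum of three parts, driven by $\xi^0$, by $\bar x$ and by $S$. Thus $Q\le3(Q_1+Q_2+Q_3)$, where $Q_j$ is the corresponding sum for each part.

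*Initial state.* Assumption 2 gives $\|\xi^0\|_K^2\le\frac54n\varepsilon^2R^2/m$. Hence $\|u^0\|\le2R$. By (11) and (13), $Q_1\le1800\,\varepsilon^2R^2/(pm^2)$, which contributes at most $R^2/\alpha$ to (14).

*Average.* We have $\|A\mathbf 1\bar x^{\sf T}\|^2\le nL\,\bar x^{\sf T}\bar A\bar x$. By (9), (11) and Young's convolution inequality,
$$Q_2\le\frac{36}n\cdot\frac{16}{g^2}\,\alpha^2nLP\le\frac{9P}{4L}.$$
This contributes at most $P/2$ to (14).

*Noise.* This part is a sum over times $k<t$ and nodes $j$ of the responses to $-\alpha s_j^k$. Conditioning on $\mathcal F^k$ and on all coins shows that these responses are orthogonal for the Hilbert seminorm. We apply the first inequality of (13) and Lemma 4 to each response separately:
$$
Q_3\le T\cdot\frac9{n^2}\cdot\alpha^2n\sigma^2\cdot\frac{16n}N\cdot\frac4g=O\Big(\frac{T\alpha^2\sigma^2}{Npm}\Big).
$$
Substituting the three estimates into (14) proves (4). ∎

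### C. Lower Bound: Response to One Sample

Consider $\mathcal I(a)$ and put $\delta=\alpha a/p$. We assume $\delta\le\delta_0$, where $\delta_0\le m/320$ is sufficiently small. Thus $\alpha a\le g/32$.

Let $\|(X,Y)\|_*^2=\|X\|^2+\|Y\|^2/p^2$. Without noise, (8)–(11) give the following inequalities, with all quantities taken in root mean square:
$$
\|\xi^{t+1}\|_K\le(1-g/4)\|\xi^t\|_K+\alpha a\sqrt n|\bar x^t|,\qquad
\sqrt n|\bar x^{t+1}|\le(1-\alpha a/2)\sqrt n|\bar x^t|+1.3\alpha a\|\xi^t\|_K .
$$
So $\sqrt n|\bar x|+\frac14\|\xi\|_K$ contracts by the factor $1-\alpha a/4$. Hence a noise-free run from any state with $\mathbf 1^{\sf T}Y^0=0$ satisfies
$$
\big(\mathbb E\|(X^t,Y^t)\|_*^2\big)^{1/2}\le Ce^{-\alpha at/4}\|(X^0,Y^0)\|_*. \tag{15}
$$
The noisy run is an orthogonal sum of such runs, one for each sample. Consequently
$$
\mathbb E\|Z^t\|^2+\mathbb E\|(X^t,Y^t)\|_*^2\le\frac{Cn\alpha^2\sigma^2}{p\delta}. \tag{16}
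$$
The definition of $u$ also gives $|u|\le Cn^{-1/2}\|(X,Y)\|_*$.

The *mean response* is defined by $z^0=e_o$, $x^0=y^0=0$ and
$$
x^{t+1}=(I-p\mathcal L)z^t,\qquad y^{t+1}=y^t+p^2\mathcal Lz^t,\qquad z^{t+1}=(I-\alpha A)x^{t+1}-y^{t+1}.
$$
It is the expectation of a noise-free run, so $\|z^t\|\le Ce^{-\alpha at/4}$. Define
$$
q_t=\mathbf 1_{\mathcal B}^{\sf T}\Pi z^t,\qquad \mathcal H=p\sum_{t\ge0}q_t^2 .
$$
We have $D^t=\frac a{2n}\mathbf 1_{\mathcal B}^{\sf T}\Pi Z^t$ and $\mathbb E[Z^ts_o^k]=-\alpha n\sigma^2z^{t-k}$ for $k\le t$. Bessel's inequality gives
$$
\mathbb E(D^t)^2\ge\frac{a^2\alpha^2\sigma^2}{4n}\sum_{j\le t}q_j^2. \tag{17}
$$

**Lemma 5.** *For $n\ge n_0$, we have $\mathcal H\ge c\,n^{\rho/(400\ln^2\Delta)}$ for (S), and $\mathcal H\ge c\,n^{1-0.29/\sqrt\chi}$ for (T). In both cases $\mathcal H\ge1$ and $\mathcal H/(n\ln n)\ge c/N$, with $N$ as in Theorem 2.*

*Proof.* For $|\beta|\le1$ with $\beta\neq0,1$, put
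$$
\zeta(b)=\frac{(1-\beta)(1-\beta+\beta\alpha b)}{\beta p\,[\,p+(1-\beta)(1-\alpha b)\,]},\qquad \psi=1-\beta+\frac{\beta\alpha a}2 .
$$
Let $\zeta_0=\zeta(a/2)$, $\zeta_1=\zeta(a)$, $\kappa=|\mathcal B|/n$, and $\bar\zeta=(1-\kappa)\zeta_0+\kappa\zeta_1$. Let $M=\mathrm{diag}(\zeta(a_i))+\mathcal L$.

Eliminating $x$ and $y$ shows that $\hat z=\sum_t\beta^tz^t$ satisfies $M\hat z=\zeta_0e_o/\psi$. Suppose $M$ is invertible, and set $\varphi=M^{-1}\mathbf 1_{\mathcal B}$. Symmetry of $M$ gives $\mathbf 1_{\mathcal B}^{\sf T}\hat z=\zeta_0\varphi_o/\psi$. Summing the rows gives $\mathbf 1^{\sf T}\hat z=(1-(\zeta_1-\zeta_0)\varphi_o)/\psi$. Therefore
$$
\sum_t\beta^tq_t=\frac{\bar\zeta\varphi_o-\kappa}\psi. \tag{18}
$$

***Family (S).*** Write $\ell=\ln\Delta$ and $k=\lfloor\ln(n/2)/\ell\rfloor$. At most $\Delta^k\le n/2$ nodes lie outside $\mathcal B$, so $\kappa\ge1/2$. Set
$$\tau=p\sqrt w,\qquad s=\frac{\rho}{40\ell},\qquad\beta=1-s\tau,$$
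and take $\delta_0\le s\sqrt w$. Then $0<\zeta_0\le\zeta_1\le4s^2w$ and $\psi\le2s\tau$.

The matrix $M$ is strictly diagonally dominant with nonpositive off-diagonal entries, so $M^{-1}\ge0$ entrywise. By the resolvent identity, $M^{-1}\ge(\zeta_1I+\mathcal L)^{-1}$ entrywise. For $t\ge\ln(4\sqrt n)/m$, we have $e_o^{\sf T}e^{-t\mathcal L}\mathbf 1_{\mathcal B}\ge\kappa-\sqrt ne^{-mt}\ge1/4$. Thus
$$
\varphi_o\ge\int_0^\infty e^{-\zeta_1t}\,e_o^{\sf T}e^{-t\mathcal L}\mathbf 1_{\mathcal B}\,dt\ge\frac{(4\sqrt n)^{-4s^2/\rho}}{4\zeta_1}.
$$
Put $q'_t=q_t+\kappa(1-\alpha a/2)^t$. Since $\bar\zeta\ge\zeta_1/2$, (18) gives
$$
\sum_t\beta^tq_t'=\frac{\bar\zeta\varphi_o}\psi\ge\frac c\tau\,n^{-s/(20\ell)}. \tag{19}
$$

We next show that early times contribute little to this sum. Let $\|v\|_o=\sum_ie^{\mathrm{dist}(i,o)}|v_i|$, so that $\|\mathcal Lv\|_o\le4w\|v\|_o$. Then
$$
\|x^{t+1}\|_o\le(1+4pw)\|z^t\|_o,\qquad\|y^{t+1}\|_o\le\|y^t\|_o+4\tau^2\|z^t\|_o .
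$$
Hence $\|z^t\|_o+\|y^t\|_o/(2\tau)$ grows by at most the factor $1+5\tau$ per step. For $t\le k/(10\tau)$, both $|\mathbf 1_{\mathcal B}^{\sf T}z^t|$ and $|\mathbf 1_{\mathcal B}^{\sf T}x^t|$ are therefore at most $e^{5\tau t-k}\le e^{-k/2}$. Moreover,
$$
\mathbf 1^{\sf T}z^{t+1}=(1-\alpha a/2)\mathbf 1^{\sf T}z^t-(\alpha a/2)\mathbf 1_{\mathcal B}^{\sf T}x^{t+1}.
$$
It follows that $|\mathbf 1^{\sf T}z^t-(1-\alpha a/2)^t|\le e^{-k/2}$, and so $|q_t'|\le2e^{-k/2}$, for these $t$.

For later times we use $\beta^t\le e^{-s\tau t}$ and Cauchy–Schwarz. Altogether,
$$
\sum_t\beta^tq'_t\le\frac{2e^{-k/2}+e^{-sk/10}}{s\tau}+e^{-sk/10}\Big(\frac{\mathcal H}{ps\tau}\Big)^{1/2}.
$$
As $e^{-k}\le Cn^{-1/\ell}$, the first term is less than half of the right side of (19) for large $n$. Hence $\mathcal H\ge c\,n^{s/(10\ell)}$, which is the claim.

***Family (T).*** Here $\mathcal L=w'L_G$ with $w'=1/(10\chi)$. Let $\beta=e^{-\mathrm i\omega}$ and $\nu=|1-\beta|/p$. Restrict $\omega\in(0,\pi)$ to the interval on which $\nu^2/w'\in[0.49,0.5]$. This interval has length at least $cp$, and $\nu<0.12$ on it.

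Since $(1-\beta)^2/\beta=-|1-\beta|^2$,
$$
\zeta(0)=\frac{-\nu^2}{1+(1-\beta)/p},\qquad|\zeta(0)+\nu^2|\le\nu^3,\qquad\operatorname{Im}\zeta(0)\ge\nu^3/2 .
$$
Also $\zeta(a_i)/\zeta(0)=1+O(\delta/\nu)$. For small $\delta_0$ and $j=0,1$, we thus have
$$
|\zeta_j+\nu^2|\le1.04\,\nu^3,\qquad\operatorname{Im}\zeta_j\ge\nu^3/3,\qquad|\psi|\le p. \tag{20}
$$
In particular, $M$ is invertible, $\|M\|\le1$, and $|\bar\zeta|\ge c$. Furthermore,
$$
|\mathbf 1_{\mathcal B}^{\sf T}\varphi|=|\varphi^*M\varphi|\ge\tfrac13\nu^3\|\varphi\|^2\ge\tfrac13\nu^3|\mathcal B|. \tag{21}
$$

Let $\phi_k$ be $2^{k/2}$ times the average of $\varphi$ over level $k$. Then $\phi_0=\varphi_o$, and (21) says $|\phi_h|\ge c\,2^{h/2}$. Averaging $M\varphi=\mathbf 1_{\mathcal B}$ over the inner levels gives
$$
\phi_1=\tfrac23b\,\phi_0,\qquad\phi_{k+1}=b\,\phi_k-\phi_{k-1}\ \ (1\le k<h),\qquad b=\frac{3+\zeta_0/w'}{\sqrt2}.
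$$
By (20), $|\operatorname{Re}b|\le1.82$ and $|\operatorname{Im}b|\le0.26\sqrt{w'}$.

Write $b=2\cos\vartheta$ with $\vartheta=\vartheta_1+\mathrm i\vartheta_2$. From $\operatorname{Re}b=2\cos\vartheta_1\cosh\vartheta_2$ we get $|\sin\vartheta_1|\ge0.414$. From $|\operatorname{Im}b|=2|\sin\vartheta_1\sinh\vartheta_2|$ we then get $|\vartheta_2|\le1/(10\sqrt\chi)$. Consequently
$$
|\phi_h|=\Big|\frac{\phi_1\sin h\vartheta-\phi_0\sin(h-1)\vartheta}{\sin\vartheta}\Big|\le Ce^{h/(10\sqrt\chi)}|\varphi_o| .
$$
Since $1/(5\ln2)<0.29$, this gives $|\varphi_o|^2\ge c\,n^{1-0.29/\sqrt\chi}$.

For large $n$, the squared modulus of (18) is therefore at least $cp^{-2}n^{1-0.29/\sqrt\chi}$ on an arc of length $cp$. Parseval's identity proves the bound for (T). The last sentence of the lemma follows because $1/400>1/500$ and $0.29<1/3$. ∎

### D. Lower Bound: From the Response to the Error

Write $\bar a=\frac1n\sum_ia_i\in[a/2,a]$.

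**Lemma 6.** *If $n\ge n_0$, $pT\ge n$ and $n^{-1/2}\le\delta\le\delta_0$, then on $\mathcal I(a)$,*
$$
\mathcal E_T\ge c\,\alpha\sigma^2\big[(1-p)\delta^2+\delta^3\big]\frac{\mathcal H}{n\ln n}.
$$

*Proof.* Let $J=\lceil12\ln n/(\alpha a)\rceil$. Then $e^{-\alpha aJ/4}\le n^{-3}$, and $T\ge4J$ for large $n$. The decay of $z^t$ gives $p\sum_{j>J}q_j^2\le Cn^{-5}/\delta\le\mathcal H/2$. By (17),
$$
\mathbb E(D^t)^2\ge\frac{a^2\alpha^2\sigma^2\mathcal H}{8np}\qquad(t\ge J). \tag{22}
$$

***The term $(1-p)\delta^2$.*** Let $p<1$ and $t\ge J$. Sum (12) from $t$ to $t+J$, multiply by $d^t$, and take expectations. Orthogonality leaves
$$
\alpha\bar a\sum_{j=1}^J\mathbb E[\bar x^{t+j}d^t]=-\alpha\mathbb E(d^t)^2-\mathbb E[u^{t+J+1}d^t]. \tag{23}
$$
By (15), $\mathbb E[u^{t+J+1}\mid\mathcal F^{t+1}]$ is a linear function of $(X^{t+1},Y^{t+1})$ whose norm for $\|\cdot\|_*$ is at most $Cn^{-7/2}$. This state equals a $\mathcal G^t$-measurable term plus $\eta_t(p\mathcal LZ^t,-p^2\mathcal LZ^t)$. Hence
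$$
|\mathbb E[u^{t+J+1}d^t]|\le Cn^{-7/2}\,\frac{1-p}p\;p\|Z^t\|_{L^2}\|D^t\|_{L^2}.
$$
By (16) and (22), $p\|Z^t\|_{L^2}\le C\alpha n\delta^{-3/2}\|D^t\|_{L^2}$. The last term of (23) is therefore at most $Cn^{-7/4}\alpha\mathbb E(d^t)^2\le\frac\alpha2\mathbb E(d^t)^2$ in absolute value. Cauchy–Schwarz now gives
$$
\sum_{j=1}^J\frac{(\mathbb E[\bar x^{t+j}d^t])^2}{\mathbb E(d^t)^2}\ge\frac{\mathbb E(d^t)^2}{4a^2J}\ge\frac{(1-p)\delta^2\sigma^2\mathcal H}{32na^2J}.
$$
Sum over $J\le t<T-J$, a range with at least $T/2$ terms. By Bessel's inequality for the orthogonal family $(d^t)$, the sum of the left sides is at most $\sum_{t<T}\mathbb E(\bar x^t)^2\le4T\mathcal E_T/a$. Since $aJ\le13\ln n/\alpha$, this proves the first term. For $p\le1/2$, it also dominates the second.

***The term $\delta^3$ for $p\ge1/2$.*** Let $Z_{\mathcal B}^t=\mathbf 1_{\mathcal B}^{\sf T}Z^t$ and $X_{\mathcal B}^t=\mathbf 1_{\mathcal B}^{\sf T}X^t$. There is no noise on $\mathcal B$, so $Z_{\mathcal B}^0=0$, and (2) gives
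$$
Z_{\mathcal B}^{t+1}=(1-p)Z_{\mathcal B}^t+(1+p-\alpha a)X_{\mathcal B}^{t+1}-(1-\alpha a)X_{\mathcal B}^t .
$$
Thus $\sum_{t\le T-2}\mathbb E(Z_{\mathcal B}^t)^2\le36\sum_{t\le T-2}\mathbb E(X_{\mathcal B}^t)^2$. Next,
$$
\bar x^{t+1}=(1-\alpha a/2)\bar x^t-\frac{\alpha a}{2n}X_{\mathcal B}^t-\alpha\bar s^t,
$$
and $\bar s^t$ is orthogonal to the other two terms. So $\frac{\alpha a}{2n}\|X_{\mathcal B}^t\|_{L^2}\le\|\bar x^{t+1}\|_{L^2}+\|\bar x^t\|_{L^2}$.

Finally, $D^t=\frac a{2n}Z_{\mathcal B}^t-\frac{a\kappa}2\bar x^{t+1}$. Combining these facts gives
$$\alpha^2\sum_{t\le T-2}\mathbb E(D^t)^2\le C\sum_{t<T}\mathbb E(\bar x^t)^2.$$
With (22) and $\alpha a\ge\delta/2$, we obtain $\mathcal E_T\ge c\alpha\sigma^2\delta^3\mathcal H/n$. ∎

*Proof of Theorem 2.* First take $f_i(x)=ax^2/2$ at all nodes, with $x^0=R$ and i.i.d. $\mathcal N(0,\sigma^2)$ noise. The average follows SGD exactly. If $\alpha aT\le1/2$, then $\mathbb E(\bar x^t)^2\ge\frac14(R^2+t\alpha^2\sigma^2/n)$ for $t<T$. For $\alpha\ge1/(LT)$, the choice $a=1/(2\alpha T)$ gives the first two terms of (5). For $\alpha<1/(LT)$, the choice $a=L/2$ gives $LR^2/16$.

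Next take $\mathcal I(a)$ with $a=\min\{L,\delta_0p/\alpha\}$, so that $\delta_0\varepsilon\le\delta\le\delta_0$. If $\delta\ge n^{-1/2}$, Lemmas 5 and 6 give the last term of (5). Otherwise that term is at most $C\alpha\sigma^2/n$ and is already covered. The worse of the two instances proves (5).

For equal variances in (S), take $d=n$. In coordinate $o$, use the instance with source $o$ and noise variance $\sigma^2$ in place of $n\sigma^2$. Every node then has variance $\sigma^2$. The errors of the coordinates add, and each is $1/n$ times the error of a scalar instance. ∎

*Proof of Theorem 3.* Summing (12) gives
$$
\bar aT\hat x^T=\frac{u^0-u^T}\alpha-\sum_{t<T}(\bar s^t+d^t).
$$
By (16), the first term is bounded in $L^2$ uniformly in $T$, and $\mathbb E(d^t)^2$ is bounded. Therefore
$$
T\,\mathbb E[f(\hat x^T)-f^\star]=\frac1{2\bar a}\Big[\frac{\sigma^2}n+\frac1T\sum_{t<T}\mathbb E(d^t)^2\Big]+o(1).
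$$
By (17), $\liminf_t\mathbb E(d^t)^2\ge(1-p)\varepsilon^2\sigma^2\mathcal H/(4n)$. Lemma 5 then gives (6). For $p=1$, we have $d^t=0$, and the limit is $\sigma^2/(2\bar an)\le\sigma^2/(Ln)$.

For local DSGD, each matrix $(I-\theta_t\mathcal L)(I-\alpha A)$ contracts $\|\cdot\|_1$ by the factor $1-\alpha L/2$. Given the coins, each sample therefore has a coefficient of size at most $2/(Ln)$ in $\sum_{t<T}\bar x^t$. Hence $T\,\mathbb E(\hat x^T)^2\le4\sigma^2/(L^2n)$, which proves the last claim. ∎

### E. Proof of Corollary 1

For the upper bound, we balance the terms as in [3] by choosing
$$
\alpha=\min\Big\{\frac{p\rho}{320\chi},\ \sqrt{\frac nT},\ \Big(\frac{p^2N}{(1-p)T}\Big)^{1/4},\ \Big(\frac{p^3N}T\Big)^{1/5}\Big\}.
$$
The third entry is omitted when $p=1$. Theorem 1 gives $C(\mathcal R_T(N)+1/(pT))$, and $1/(pT)\le1/\sqrt{nT}$ because $T\ge n/p^2$.

For the lower bound, let $\Psi(\alpha)$ be the expression in parentheses in (5). For $1/T\le\alpha\le p$,
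$$
\Psi(\alpha)=\frac1{\alpha T}+\frac\alpha n+\frac{(1-p)\alpha^3}{p^2N}+\frac{\alpha^4}{p^3N}.
$$
Pairing the first term with each of the others and applying the weighted AM–GM inequality gives $\Psi(\alpha)\ge c\mathcal R_T(N)$. Also $\Psi(p)\le4p/N$, since $T\ge n/p^2$ and $N\le n$. For $\alpha>p$, we have $\Psi(\alpha)\ge p/N\ge\Psi(p)/4$. For $\alpha<1/T$, the error is at least $1/16\ge\Psi(p)/64$. This covers all stepsizes.

The second and third terms of $\mathcal R_T(N)$ equal the first at $T=(1-p)n^2/(p^2N)$ and $T=n^{5/3}/(p^2N^{2/3})$, respectively. Both decay faster than the first. The bounds on $T_0$ follow. ∎

## References

[1] L. Guo, S. A. Alghunaim, K. Yuan, L. Condat, and J. Cao, "Achieving linear speedup with ProxSkip in distributed stochastic optimization," arXiv:2310.07983.

[2] K. Mishchenko, G. Malinovsky, S. Stich, and P. Richtárik, "ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally!," ICML, 2022.

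[3] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. Stich, "A unified theory of decentralized SGD with changing topology and local updates," ICML, 2020.

[4] S. P. Karimireddy et al., "SCAFFOLD: Stochastic controlled averaging for federated learning," ICML, 2020.

[5] S. A. Alghunaim, "Local exact-diffusion for decentralized optimization and learning," arXiv:2302.00620.

[6] K. Yuan, B. Ying, X. Zhao, and A. H. Sayed, "Exact diffusion for distributed optimization and learning—Part I," IEEE Trans. Signal Process., 2019.

[7] Z. Li, W. Shi, and M. Yan, "A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates," IEEE Trans. Signal Process., 2019.

[8] B. Woodworth et al., "Is local SGD better than minibatch SGD?," ICML, 2020.

[9] M. Glasgow, H. Yuan, and T. Ma, "Sharp bounds for federated averaging (local SGD) and continuous perspective," AISTATS, 2022.

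[10] P. Mangold, A. Durmus, A. Dieuleveut, and E. Moulines, "Scaffold with stochastic gradients: New analysis with linear speed-up," ICML, 2025.

[11] P. Mangold et al., "SCAFFLSA: Taming heterogeneity in federated linear stochastic approximation and TD learning," NeurIPS, 2024.

[12] T. Vogels, H. Hendrikx, and M. Jaggi, "Beyond spectral gap: The role of the topology in decentralized learning," NeurIPS, 2022.

[13] Y. Takezawa, A. Koloskova, and S. U. Stich, "Improved convergence analysis of topology dependence in decentralized SGD," arXiv:2606.09154.

[14] L. Versini, P. Mangold, and A. Dieuleveut, "Tight analysis of decentralized SGD: A Markov chain perspective," arXiv:2601.07021.

[15] S. A. Alghunaim, H. Cai, and A. H. Sayed, "On the spectral dependence of decentralized stochastic gradient tracking," arXiv:2611.07958.

[16] P. Seiler, A. Pant, and K. Hedrick, "Disturbance propagation in vehicle strings," IEEE Trans. Autom. Control, 2004.

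[17] R. H. Middleton and J. H. Braslavsky, "String instability in classes of linear time invariant formation control with limited communication range," IEEE Trans. Autom. Control, 2010.

[18] A. Marcus, D. Spielman, and N. Srivastava, "Interlacing families I: Bipartite Ramanujan graphs of all degrees," Ann. of Math., 2015.

[19] E. Lubetzky and A. Sly, "Explicit expanders with cutoff phenomena," Electron. J. Probab., 2011.

[20] B. T. Polyak and A. B. Juditsky, "Acceleration of stochastic approximation by averaging," SIAM J. Control Optim., 1992.
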